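# Flow Width: How Much Definability Helps in Second Level Knowledge Compilation

Claude

*Autonomous unpublished manuscript*

*Proofs that are only sketched in the main text are given in full in Appendix A.*

**Abstract.** Second level algebraic model counting (2AMC) is solved by compiling a theory under constraints on the variable order, which can be relaxed for inner variables that are defined by the outer variables $X$. The known guarantee for this technique is exponential in the bag size of a constrained tree decomposition. We ask which width measure really governs it. We show that a set of defined variables should be charged for the smallest vertex cut between it and $X$, even if that cut consists of undefined variables. The resulting *flow width* $k$ is at most the earlier bag size and can be exponentially smaller. Every CNF has an $X$-deterministic sd-DNNF of size $2^k$ times a polynomial, and 2AMC with a multiplicative transformation function takes a number of operations single exponential in $k$ and the treewidth. For the converse, we let each vertex of a fixed graph stand for $m$ variables, with $m$ growing. The worst-case size of such circuits then has exponent $\Theta(km)$ on graphs of bounded degree, and $\Omega(m\sqrt k/\log k)$ on all graphs. These bounds are unconditional. Finally, unless Clique has a randomized fixed-parameter algorithm, MAP inference on a recursively enumerable class of such graphs is polynomial in $2^m$ and the input size exactly if treewidth and flow width are bounded.

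## 1 Introduction

Many tasks in quantitative logic programming aggregate twice. Examples are Maximum A Posteriori (MAP) inference, maximizing expected utility, and probabilistic inference under stable model semantics. Kiesel, Totis and Kimmig (2022) unify them as 2AMC and solve them by compiling circuits that decide the *outer* variables $X$ before the *inner* ones. They observe that an inner variable that is *defined* by $X$ may be treated as an outer one. Their Lemma 14 turns this into a guarantee. Suppose that a tree decomposition of width $k$ has a bag of outer and defined variables that separates $X$ from all undefined variables. Then compilation takes time $2^k$ times a polynomial.

However, this guarantee uses definability only to determine which variables may enter the separator. Each of them still costs one bit. The same holds if we move some defined variables outward and then apply a measure designed for problems without definability, such as constrained treewidth (Park and Darwiche 2004), the measures for counting query answers (Durand and Mengel 2015; Chen and Mengel 2015), or graded decompositions (Dudek et al. 2021). Greco and Scarcello (2014) move variables outward in a similar way when they have few extensions in a database. For unconstrained circuits over multi-valued variables, treewidth is known to be the right exponent (Berkholz and Vinall-Smeeth 2025). We know of no such result in the presence of definability.

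In this paper, we show that bag size is the wrong measure, and we identify a replacement. The information that determines a defined variable has to travel from $X$ through the primal graph. A thousand defined variables behind a cut of size ten therefore have at most $2^{10}$ joint values. This holds even if no variable of the cut is defined, so that a compiler may not branch on the cut itself. Our lower bounds reverse this argument, using linear network codes to fill all cuts at once.

Our contributions are the following:

- We introduce *flow width* and prove that it bounds the size of circuits suitable for 2AMC. It can be logarithmic while every constrained decomposition has a bag of linear size, whichever defined variables are moved outward.
- We approximate flow width within a constant factor in single exponential time, so no decomposition has to be supplied.
- For graphs whose vertices stand for large blocks of variables, we prove that flow width is the optimal exponent up to a constant factor if the degree is bounded, and up to a polynomial in general.
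- In the same setting, we derive a conditional dichotomy for MAP inference that applies to all algorithms.

## 2 Preliminaries

We consider CNFs $\mathcal T$ over variables $V$, with outer variables $X\subseteq V$. A variable is *defined* by $X$ if any two models that agree on $X$ agree on it (Lagniez et al. 2016). We write $\mathcal T|_x$ for $\mathcal T$ conditioned on an assignment $x$.

**Definition 1 (2AMC; Kiesel et al. 2022).** Take an inner and an outer commutative semiring, labels $\alpha_I,\alpha_O$ for inner and outer literals, and a transformation function $t$ from the inner to the outer semiring that preserves zero. The task is to compute
$$\bigoplus\nolimits^O_{x}\ \bigotimes\nolimits^O_{l\in x}\alpha_O(l)\ \otimes^O\ t\Big(\bigoplus\nolimits^I_{y\models\mathcal T|_x}\ \bigotimes\nolimits^I_{l\in y}\alpha_I(l)\Big),$$
where $x$ ranges over the assignments to $X$. We call $t$ *multiplicative* if it preserves products and the unit.

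The transformation functions for MAP and for stable model semantics are multiplicative. The one for expected utility agrees on all inner sums that occur with the multiplicative function that maps $(p,e)$ to $e/p$, and to $-\infty$ if $p=0$.

An *sd-DNNF* is a circuit of and-nodes and or-nodes over literals and constants, with three properties. Children of an and-node share no variables. Children of an or-node mention the same variables. Children of an or-node have no common model. We write $\mathit{Vars}(g)$ for the variables below node $g$, require that the root mentions all of $V$, and measure size in edges.

Wang et al. (2024) showed that the firstness condition of Kiesel et al. does not by itself make evaluation correct, and that the following condition does when $t$ is multiplicative.

**Definition 2 ($X$-Determinism).** An sd-DNNF is *$X$-deterministic* if, at every or-node that mentions a variable of $X$, models of different children differ on $X$.

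A compiler that branches only on outer and defined variables while outer variables remain produces such circuits, once unsatisfiable nodes are pruned. Our lower bounds therefore cover that strategy.

The *primal graph* joins two variables if they share a clause. We use tree decompositions (TDs) $(T,\chi)$ and treewidth $\mathit{tw}$ in the usual sense. For a vertex set $K$, $N(K)$ is the set of its neighbors outside $K$, and $N[K]=K\cup N(K)$. Paths may consist of one vertex. Logarithms are binary.

**Example 1 (Running Example).** The theory $\mathcal T_n$ counts the true variables among $X=\{x_1,\dots,x_n\}$. Let $\ell=\lceil\log(n+1)\rceil$. For $1\le i\le n$, a register $R_i$ consists of two $\ell$-bit strings, whose bitwise XOR is read as a number $r_i$. With further variables $d_{i,j}$ for $0\le j\le i$, the constraints are
$$r_1=x_1,\qquad d_{i,j}\leftrightarrow(r_i=j),\qquad d_{i-1,j}\rightarrow(r_i=j+x_i)\quad(i\ge2).$$
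Each constraint is written with one clause per violating assignment, so $\mathcal T_n$ has polynomial size. The variable $d_{i,j}$ is defined, as it holds iff $x_1+\dots+x_i=j$. No register variable is defined.

## 3 Measuring Bags by Flow

We first fix the structural information that our bounds use.

**Definition 3 (Pattern, Flow).** A *pattern* $P=(G,X,D)$ is a graph $G$ with disjoint vertex sets $X$ and $D$. We write $V$ for its vertices, $O=X\cup D$ and $U=V\setminus O$. A CNF over $V$ *fits* $P$ if its primal graph is a subgraph of $G$ and all variables in $D$ are defined by $X$. The *flow* $\rho(B)$ of $B\subseteq V$ is the minimum size of a set of vertices that meets every path from $X$ to $B$.

The cut may intersect $X$, $B$ and $U$. By Menger's theorem, $\rho(B)$ is the maximum number of disjoint $X$–$B$ paths. It is the rank function of a matroid (Mason 1972), so it is monotone and submodular, and $\rho(B)\le|B|$. The next lemma is an analogue of the cut-set bound of network coding (Ahlswede et al. 2000).

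**Lemma 4 (Cut Bound).** *If $\mathcal T$ fits $P$ and $B\subseteq O$, then the models of $\mathcal T$ have at most $2^{\rho(B)}$ different restrictions to $B$.*

*Proof.* Let $Z$ meet all $X$–$B$ paths, and let $\mu,\mu'$ be models that agree on $Z$. Let $L$ be the set of vertices reachable from $B\setminus Z$ in $G-Z$. Then $L\cap X=\emptyset$, and every clause that mentions a variable of $L$ lies within $L\cup Z$. So the assignment that follows $\mu$ on $L$ and $\mu'$ elsewhere is a model. It agrees with $\mu'$ on $X$, hence on $O$. Thus $\mu$ and $\mu'$ agree on $B$. ∎

**Example 2 (cont.).** The set $N(R_i)$ consists of $x_i$ and all $d_{i-1,j}$ and $d_{i,j}$, so it can have linear size. But $\{x_i,x_{i+1}\}\cup R_{i-1}\cup R_{i+1}$ separates it from $X$, where terms with indices out of range are omitted. Hence $\rho(N(R_i))\le4\ell+2$.

**Definition 5 (Layered TD, Flow Width).** A rooted TD of $G$ is *layered* if it has a connected set of *top* nodes that includes the root, such that the top bags cover $X$ and avoid $U$. The *cost* of a bag $B$ is
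$$\rho(B\cap O)+|B\cap U|.$$
The cost of a TD is the largest cost of its bags. The *flow width* $\mathit{fw}(P)$ is the minimum cost of a layered TD.

**Theorem 6 (Compilation).** *If $\mathcal T$ fits $P$ and $P$ has a layered TD of cost $k$, then $\mathcal T$ has an $X$-deterministic sd-DNNF of size $\mathcal O(2^k|V|^2)$. Given the TD, it can be built in time $2^k$ times a polynomial, using satisfiability tests on conditionings of $\mathcal T$.*

*Proof (Sketch).* We use the standard construction along a TD (see Olteanu and Závodný 2015), keeping only bag assignments that extend to models. Lemma 4 bounds their number. Top bags contain only outer and defined variables, which gives $X$-determinism. ∎

This guarantee is never worse than the one obtained from bag sizes, and it can be much better.

**Lemma 7 (Exponential Separation).**

(a) *If a TD of $G$ of width $k$ has a bag $S\subseteq O$ that meets all $X$–$U$ paths, then there is a layered TD with bags of size at most $k+1$. In particular, $\mathit{fw}(P)\le k+1$.*

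(b) *The theory $\mathcal T_n$ has treewidth and flow width $\mathcal O(\log n)$, but each of its layered TDs has a bag of size at least $n/2$.*

*Proof.* (a) Let $A\subseteq O$ be the set of vertices reachable from $X\setminus S$ in $G-S$. Take two copies of the TD. Restrict the first to $A\cup S$ and the second to $V\setminus A$, and join them at their bags $S$. The first copy is the top.

(b) Take a path of top bags $N(R_i)$, and attach $N[R_i]$ below $N(R_i)$. By Example 2, the cost is at most $6\ell+2$. For treewidth, take a path of bags $R_{i-1}\cup R_i\cup\{x_i\}$, and for each $d_{i,j}$ attach a copy of a suitable bag extended by that variable.

Now let $S$ be the union of the top bags of any layered TD. Each component $K$ of $G-S$ occurs in just one subtree below the top, so $N(K)$ lies in the top bag above that subtree. If $S$ contains $d_{i,0},\dots,d_{i,i}$ for some $i\ge n/2$, these are neighbors of the component of $R_i$. Otherwise, all $R_i$ with $i\ge n/2$ lie in one component, and all $x_i$ with $i\ge n/2$ are its neighbors. ∎

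## 4 Finding Decompositions

Flow width splits into an outer and an inner part. The *torso* of $P$ is obtained from $G[O]$ by making $N(C)$ a clique for each component $C$ of $G[U]$. Let $w_O$ be the minimum, over the TDs of the torso, of the largest flow of a bag. Flow is still measured in $G$. Let $w_U=\mathit{tw}(G[U])+1$, which is $0$ if $U=\emptyset$.

**Lemma 8.** $\max(w_O,w_U)\le\mathit{fw}(P)\le w_O+w_U$.

*Proof.* For the upper bound, use a TD of the torso as the top. For each component $C$ of $G[U]$, take a TD of $G[C]$, add $N(C)$ to all its bags, and attach it to a top bag containing the clique $N(C)$.

For the lower bound, take a layered TD of cost $k$. Restricting it to $U$ shows $w_U\le k$. Next, consider a maximal subtree below the top, attached to a top node $q$. Replace it by one leaf whose bag consists of $\chi(q)$ and the vertices of $O$ in the subtree. Every path from $X$ to this bag meets $\chi(q)$, so its flow is at most $k$. Each component $C$ of $G[U]$ occurs in a single such subtree, which also contains $N(C)$. We thus obtain a TD of the torso. ∎

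**Theorem 9 (Tractable 2AMC).** *Given a pattern $P$ of flow width $k$ and a CNF $\mathcal T$ that fits it, we can compute a layered TD of cost $\mathcal O(k)$ in time $2^{\mathcal O(k)}\mathrm{poly}(|V|)$. Every 2AMC instance over $\mathcal T$ with multiplicative $t$ can be solved in $2^{\mathcal O(k)}\mathrm{poly}(|\mathcal T|+|V|)$ steps with a SAT oracle, and in $2^{\mathcal O(k+\mathit{tw}(G))}\mathrm{poly}(|\mathcal T|+|V|)$ steps without one. Semiring operations and applications of $t$ count as single steps.*

*Proof (Sketch).* We adapt the recursion of Robertson and Seymour (1995). The boundary of the current part may be large, so we balance a minimum cut between $X$ and the boundary. As in Oum and Seymour (2006), separators are found by submodular minimization. ∎

For $U=\emptyset$, the recursion is related to the approximation of terminal-free treewidth by Jansen and Swennenhuis (2024). The additional difficulty here is that vertices of $U$ may serve in cuts but not in top bags.

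## 5 Optimality of Flow Width

A single Boolean variable may be too small to make use of its position in the graph. As is usual for structural lower bounds, we therefore fix the graph and let the domains grow. The circuits remain Boolean and may split a domain's bits in any way.

**Definition 10 (Instance, Exponent).** An *$m$-instance* of a pattern $P$ is a CNF with a block of $m$ variables for each vertex, such that:

- every clause lies within one block or two adjacent blocks;
- the variables in the blocks of $X$ are the outer variables, and they define all variables in the blocks of $D$.

Let $s(P,m)$ be the maximum, over all $m$-instances, of the minimum size of an sd-DNNF that is deterministic in the sense of Definition 2 for these outer variables. The *exponent* of $P$ is
$$\mathrm{ex}(P)=\limsup_{m\to\infty}\frac{\log s(P,m)}m.$$

With this, we can state the main result.

**Theorem 11 (Flow Width Determines the Exponent).** *There is a constant $c>0$ such that every pattern $P$ of flow width $k$ and maximum degree $\Delta$ satisfies*
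$$\max\left\{\frac{k}{16(\Delta+1)},\ \frac{c\sqrt k}{\log(k+2)}\right\}\ \le\ \mathrm{ex}(P)\ \le\ k.$$

*Proof (Sketch).* The upper bound follows from Theorem 6. For the first lower bound, each vertex outside $X$ holds a generic linear combination of the values of its neighbors. All these values are defined by $X$, and every set $B$ receives $\rho(B)$ independent values. A free flag in each component $C$ of $G[U]$ forces the circuit to know all values on $N(C)$ at a single node.

Every outer assignment then yields a TD of the torso whose bags consist of values that are nearly constant at a circuit node or its child. One bag has flow at least $w_O$. So each assignment passes through a node that only few assignments can use.

For the second bound, we show that either one component of $G[U]$ receives a large flow, or a subgraph of logarithmic degree is already hard. ∎

The circuit lower bound has a counterpart for arbitrary algorithms. We take MAP in its simplest form, which asks for the largest number of models of $\mathcal T|_x$ over all outer assignments $x$.

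**Theorem 12 (Dichotomy).** *Let $\mathcal C$ be a recursively enumerable class of patterns. Consider inputs that consist of a pattern in $\mathcal C$ and an $m$-instance of it.*

(a) *If $\mathcal C$ has bounded treewidth and bounded flow width, then every 2AMC task with multiplicative $t$ can be solved in a number of steps polynomial in $2^m$ and the input size.*

(b) *Otherwise, MAP cannot be solved in time polynomial in $2^m$ and the input size, unless Clique, parameterized by solution size, has a randomized fixed-parameter algorithm.*

*Proof (Sketch).* Part (a) follows from Theorem 9. For (b), large treewidth allows the grid reduction of Grohe (2007), with solutions made unique so that all variables are defined. If treewidth is bounded, some component of $G[U]$ receives a large flow, and it can count the edges among vertices chosen in $X$. ∎

For $D=\emptyset$, the flow of a set of outer variables is its size. The condition then amounts to the bounded treewidth and quantified star size of Durand and Mengel (2015).

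## 6 Conclusion

Definability does more than allow variables to be decided early. It also limits how many joint values they can take, and this limit can be read off the primal graph. Flow width combines both effects. It can be approximated in single exponential time, and for large blocks on graphs of bounded degree it gives the optimal exponent for $X$-deterministic sd-DNNFs up to a constant factor.

For unbounded degree, our bounds on the exponent are $k$ and $\Omega(\sqrt k/\log k)$, and we have not closed this gap. We also do not treat variables that become defined only after conditioning, and we have not evaluated flow width experimentally.

## Appendix A: Full Proofs and Omitted Lemmas

### A.1 Full Proofs

The proofs use Lemmas i–vi, which are stated and proved in A.2. Throughout, $\lambda$ is the maximum of $\rho(N(C))$ over the components $C$ of $G[U]$, and $0$ if $U=\emptyset$.

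**Proof of Theorem 6.** Assume that $\mathcal T$ is satisfiable, as the claim is trivial otherwise. Merge every node whose bag is contained in that of its parent into the parent. The TD stays layered and has at most $|V|+1$ nodes.

Call a partial assignment *realized* if it extends to a model. By Lemma 4, each bag has at most $2^k$ realized assignments. Backtracking lists them with $\mathcal O(|V|)$ satisfiability tests each.

For a node $q$, let $I_q$ be the intersection of its bag with that of its parent, which is empty at the root. Let $V_q$ be the set of variables outside $I_q$ that occur in the subtree of $q$. Every clause that meets $V_q$ lies within $V_q\cup I_q$. So two models that agree on $I_q$ can exchange their parts on $V_q$ and remain models.

For each realized assignment $b$ to $I_q$, create an or-node $g_{q,b}$. It has one child for each realized assignment $a\supseteq b$ to $\chi(q)$. That child is the conjunction of the literals of $a$ outside $I_q$ and of the nodes $g_{q',a|I_{q'}}$ for the children $q'$ of $q$.

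By induction and the exchange property, the models of $g_{q,b}$ are the restrictions to $V_q$ of the models of $\mathcal T$ that extend $b$. The circuit is decomposable. The children of $g_{q,b}$ all mention exactly $V_q$, and any two of them differ in a literal. So we have an sd-DNNF for $\mathcal T$ of size $\mathcal O(2^k|V|^2)$.

Suppose that $V_q$ contains an outer variable. This variable occurs in a top bag, and it occurs only in the subtree of $q$, so $q$ is a top node. Assume that two children of $g_{q,b}$ have models that agree on $X\cap V_q$. Complete both in the same way outside $V_q$. This gives two models of $\mathcal T$ that agree on $X$ and differ on $\chi(q)\subseteq O$, a contradiction. ∎

**Proof of Theorem 9.** Run the algorithm of Lemma ii for $j=0,1,2,\dots$. At the latest for $j=w_O$, it returns a TD of the torso whose bags have flow at most $8w_O+4$. A TD of $G[U]$ with bags of size $\mathcal O(w_U)$ can be found in time $2^{\mathcal O(w_U)}\mathrm{poly}(|V|)$ (Robertson and Seymour 1995). Combining them as in Lemma 8 gives a layered TD of cost $\mathcal O(k)$.

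Now apply Theorem 6. Without an oracle, each satisfiability test takes time $2^{\mathcal O(\mathit{tw}(G))}$ times a polynomial.

If $\mathcal T$ is unsatisfiable, the value is zero. Otherwise, normalize the circuit as described before Lemma i. Evaluate the nodes without outer variables in the inner semiring and apply $t$ to their values. Evaluate the remaining nodes in the outer semiring. By distributivity, the result is a sum over all certificates. By Lemma i and multiplicativity, the term for the trace of $x$ is the term for $x$ in Definition 1. Assignments without a trace contribute zero. ∎

**Proof of Theorem 11.** *Upper bound.* Replace each vertex by a clique of $m$ vertices, and each edge by all edges between the two cliques. Every $m$-instance fits the resulting pattern. Replacing vertices by blocks in bags and cuts shows that its flow width is at most $mk$. Theorem 6 gives $\mathrm{ex}(P)\le k$.

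*Two comparisons.* If $G'$ is a spanning subgraph of $G$, every instance of $(G',X,V\setminus X)$ is an instance of $P$. Hence
$$\mathrm{ex}(P)\ge\mathrm{ex}(G',X,V\setminus X).\tag{1}$$
We also have
$$\mathrm{ex}(P)\ge\mathrm{ex}(G[U],U,\emptyset).\tag{2}$$
To see this, extend an instance of $(G[U],U,\emptyset)$ by blocks for $O$ that are forced to zero. This gives an instance of $P$. Conditioning any sd-DNNF for it on these zeros gives an sd-DNNF for the original instance. There all variables are outer, so Definition 2 is just determinism.

*First lower bound.* In $(G[U],U,\emptyset)$, flow equals size, so both its flow width and its outer width equal $w_U$. Apply Lemma iv to $P$ and to this pattern. With (2) and Lemma 8 we get
$$\mathrm{ex}(P)\ge\frac{\max(w_O,w_U)}{8(\Delta+1)}\ge\frac k{16(\Delta+1)}.$$

*Second lower bound.* Let $\tau=\mathit{fw}(G,X,V\setminus X)$. This is the minimum over all TDs of $G$ of the largest flow of a bag, so $\tau\le k$. We claim that
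$$k\le(\lambda+1)\tau+w_U.\tag{3}$$

Take a TD that attains $\tau$. Replace each bag $B$ by $B'$, the union of $B\cap O$ and the sets $N(C)$ for the components $C$ of $G[U]$ that meet $B$. This is a TD of the torso, since the nodes whose bags meet $C$ form a subtree, and each vertex of $N(C)$ occurs in that subtree.

Let $Y$ be a minimum $X$–$B$ cut. For each of the at most $\tau$ components $C$ that meet $Y$, add a minimum $X$–$N(C)$ cut to $Y$. The enlarged set meets every $X$–$B'$ path. Indeed, if $C$ meets $B$ but not $Y$, a path to $N(C)$ can be continued through $C$ to $B$, so it must already meet $Y$. Hence $w_O\le(\lambda+1)\tau$, and Lemma 8 gives (3).

Now let $k\ge1$ and $e=\mathrm{ex}(P)$. Lemma v gives $\lambda\le e$. Lemma vi with (1) and (2) gives $\tau,w_U=\mathcal O(e\log^2(k+2))$. It also gives $e=\Omega(1)$, since $\tau$ or $w_U$ is positive. By (3), $k=\mathcal O(e^2\log^2(k+2))$. ∎

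**Proof of Theorem 12.** (a) The pattern obtained by replacing vertices with blocks has treewidth and flow width $\mathcal O(m)$. Apply Theorem 9.

(b) We reduce from the equivalent multicolored version of Clique. It asks for a clique with one vertex in each of the classes $V_1,\dots,V_h$ of a graph $H$ with $n$ vertices. A suitable pattern is found by enumerating $\mathcal C$, in time depending only on $h$. We use $m=\mathcal O(\log n)$ and force all unused blocks to zero. Every constraint below concerns one block or two adjacent blocks, so it has a CNF of size $2^{\mathcal O(m)}$.

*Case 1: the treewidth is bounded and the flow width is not.* Then $\tau$ and $w_U$ are bounded, so $\lambda$ is unbounded by (3). Choose a pattern with a component $C$ of $G[U]$ and $h$ disjoint $X$–$N(C)$ paths. Shorten the paths so that they meet $N(C)$ only in their last vertex and hence avoid $C$.

All blocks on path $i$ hold the same vertex $s_i\in V_i$. All blocks of $C$ hold the same edge $y$ of $H$ between different classes. On an edge from the end of path $i$ to $C$, we require that $s_i$ is an endpoint of $y$ if $y$ has an endpoint in $V_i$.

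This is an instance of the pattern. The number of models for $s_1,\dots,s_h$ is the number of edges among these vertices. Its maximum is $\binom h2$ iff the clique exists.

*Case 2: the treewidth is unbounded.* Some pattern has an $h\times h$ grid minor, since graphs excluding a fixed grid have bounded treewidth (Robertson and Seymour 1986). Give the vertices of $H$ independent uniform weights in $\{1,\dots,2n\}$, and fix a target $W\le2nh$.

All blocks in the branch set of cell $(i,j)$ hold the same triple $(a,b,\sigma)$ with $a\in V_i$ and $b\in V_j$. The entry $a$ is constant along rows, and $b$ is constant along columns. We require that $a=b$ if $i=j$, and that $a$ and $b$ are adjacent otherwise. In the first row, $\sigma$ is the running sum of the weights of the entries $b$, and it ends at $W$. Elsewhere $\sigma=0$. The models correspond bijectively to the multicolored cliques of weight $W$.

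A CNF with at most one model defines all its variables, so it is an instance. Run the assumed algorithm for every $W$, stopping it at its time bound, and accept if some run returns a positive number. If there is no clique, all runs are on instances and return zero. If there is one, the isolation lemma (Mulmuley et al. 1987) says that the clique of minimum weight is unique with probability at least $1/2$. In that event we accept. ∎

### A.2 Omitted Lemmas

An $X$-deterministic sd-DNNF is *normalized* if every node is satisfiable and mentions a variable, and every and-node has at most two children. For a satisfiable theory with at least one variable, we can achieve this at linear cost: prune unsatisfiable nodes, drop variable-free nodes, and split and-nodes.

A node is *terminal* if it is a literal or mentions no outer variable. A *certificate* is a tree obtained from the root by keeping one child of each or-node and all children of each and-node, stopping at terminal nodes.

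**Lemma i (Traces).** *In a normalized circuit, the following hold.*

(a) *For a node $g$ of a certificate, the variable sets of the leaves at or below $g$ partition $\mathit{Vars}(g)$.*

(b) *Mapping a certificate to its set of outer literals is a bijection onto the outer assignments $x$ that extend to models. We call the certificate of $x$ its* trace. *The models that extend $x$ are exactly the combinations of one model of each leaf of its trace.*

(c) *If $g$ lies on two traces, then replacing the subtree at $g$ in one by the subtree at $g$ in the other gives a trace.*

*Proof.* Part (a) follows from decomposability and smoothness. The circuit is the disjunction, over its certificates, of the conjunctions of their leaves. Each such conjunction is satisfiable by (a) and contains a literal for every outer variable. Two different certificates diverge at a non-terminal or-node, so their outer literals differ by $X$-determinism. This proves (b). The tree in (c) is a certificate, hence a trace. ∎

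A partition $(Z_1,Z_2)$ of a set $Z$ is *balanced* if both parts have size at least $|Z|/3$. We use two standard facts. First, every TD has a bag $S$ such that each component of $G-S$ contains at most half of $Z$. Second, if $|Z|\ge2$, any set $S$ with this property meets all $Z_1$–$Z_2$ paths for some balanced partition. The partition is obtained by greedily grouping the components of $G-S$ and the single vertices of $S$.

A *$j$-obstacle* is a set $Z\subseteq V$ with $\rho(Z)=|Z|=6j+3$ and the following property. For every balanced partition of $Z$, every $S\subseteq O$ that meets all $Z_1$–$Z_2$ paths has $\rho(S)>j$.

**Lemma ii (Decomposition or Obstacle).** *In time $2^{\mathcal O(j)}\mathrm{poly}(|V|)$, we can find either a $j$-obstacle or a TD of the torso whose bags have flow at most $8j+4$. If a $j$-obstacle exists, then $w_O>j$.*

*Proof. Finding separators.* Given disjoint sets $Z_1,Z_2$, suppose that some $S\subseteq O$ with $\rho(S)\le j$ meets all $Z_1$–$Z_2$ paths. We show how to find such a set of flow at most $2j$ in polynomial time.

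The *pieces* are the singletons $\{v\}$ for $v\in O$, the edges of $G[O]$, and the sets $N[C]$ for the components $C$ of $G[U]$. The *home* of $v\in O$ is $\{v\}$, and the home of $v\in C$ is $N[C]$. For a set $A$ of pieces, let $\bar A$ be the set of remaining pieces and $O(A)$ the set of vertices of $O$ in pieces of $A$. Put
$$\partial A=O(A)\cap O(\bar A),\qquad f(A)=\rho(O(A))+\rho(O(\bar A))-|X|.$$
The function $f$ is submodular. Since $\rho(O)=|X|$, submodularity of $\rho$ gives $\rho(\partial A)\le f(A)$.

Every path from a vertex in a piece of $A$ to a vertex in a piece of $\bar A$ meets $\partial A$. Therefore
$$\rho(O(A))\le\rho(\partial A)+|(X\cap O(A))\setminus\partial A|.$$
Adding the same inequality for $\bar A$ gives $f(A)\le2\rho(\partial A)$.

Minimize $f$ over the sets $A$ that contain the homes of $Z_1$ and no home of $Z_2$. Submodular minimization takes polynomial time (Grötschel et al. 1981). For each such $A$, the set $\partial A$ meets all $Z_1$–$Z_2$ paths. It remains to exhibit one with $f(A)\le2j$. Take the homes of $Z_1$ and all pieces that contain a vertex reachable from $Z_1\setminus S$ in $G-S$. This set contains no home of $Z_2$ and has $\partial A\subseteq S$, as required.

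*The recursion.* We process connected sets $K$ with $N(K)\subseteq O$ and $\rho(N(K))\le6j+3$, where $N(K)$ lies in the parent's bag. We start with the components of $G$, below an empty root bag. If $K\subseteq U$, then $K$ is a component of $G[U]$ and we stop. Otherwise, pick $v\in K\cap O$.

If $\rho(N(K))<6j+3$, put $S'=\{v\}$. If $\rho(N(K))=6j+3$, let $Z$ be a minimum $X$–$N(K)$ cut. By Menger's theorem, $\rho(Z)=|Z|=6j+3$. Run the search above for every balanced partition of $Z$. If no search finds a separator of flow at most $2j$, then $Z$ is a $j$-obstacle. Otherwise, we obtain $S\subseteq O$ with $\rho(S)\le2j$ such that each component of $G-S$ contains at most $4j+2$ vertices of $Z$. Put $S'=(S\cap K)\cup\{v\}$.

In both cases, create the bag $N(K)\cup S'$, which has flow at most $8j+4$. Recurse on the components $K'$ of $G[K\setminus S']$. Each $N(K')$ lies in the new bag.

We must check that $\rho(N(K'))\le6j+3$, which is immediate in the first case. In the second case, let $L$ be the component of $G-S$ that contains $K'$, and let $Y$ be a minimum $X$–$S$ cut. A path from $X$ to $N(K')$ that avoids $Y\cup\{v\}$ avoids $S$. So it lies in $L$ and ends in $N(K)$, and hence it meets $Z\cap L$. This gives
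$$\rho(N(K'))\le2j+1+(4j+2)=6j+3.$$

Each vertex of $O$ belongs to exactly one set $S'$. Its later occurrences are inherited from parent bags, and it is inherited as long as it has a neighbor in the current set. So the bags form a TD of the torso with at most $|O|+1$ nodes.

*Obstacles.* Suppose that $w_O\le j$ and $\rho(Z)=|Z|=6j+3$. Extend an optimal TD of the torso to a TD of $G$ by attaching leaves $N[C]$. Take a bag whose removal leaves at most half of $Z$ in each component. If it is one of the new leaves $N[C]$, use $N(C)$ instead. This keeps the property, because the disjoint paths from $X$ to $Z\cap C$ all pass through $N(C)$, so that $|Z\cap C|\le\rho(N(C))\le j$. We obtain a subset of $O$ of flow at most $j$ that separates a balanced partition. So $Z$ is not an obstacle. ∎

Part (a) of the next lemma is the classical linear representation of flows (Mason 1972; Koetter and Médard 2003). Part (b) will stop a circuit from treating the bits of a block separately. Codes were used for DNNF lower bounds by Mengel (2016).

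**Lemma iii (Codes).**

(a) *For all large $r$, there are coefficients $a_{vu}\in\mathbb F_{2^r}$ such that the system*
$$s_v=\sum_{u\in N(v)}a_{vu}s_u\qquad(v\in V\setminus X)$$
*has exactly one solution for each choice of $s|_X$, and the map $s|_X\mapsto s|_B$ has rank at least $\rho(B)$ for every $B\subseteq V$.*

(b) *For all large $m$ and all $d\le m/4$, there is an injective linear map $E:\mathbb F_2^d\to\mathbb F_2^m$ such that, for every set $I$ of at least $m/3$ coordinates, the space $\{y:E(y)|_I=0\}$ has dimension at most $12$.*

*Proof.* (a) Let $A$ be the matrix of the coefficients, viewed as indeterminates, with zero rows for $X$. The polynomial $\det(\mathrm{Id}-A)$ is nonzero, since it equals $1$ at $A=0$.

For each $B$, take $\rho(B)$ disjoint paths from some $X'\subseteq X$ to some $B'\subseteq B$ that meet $X$ only in their first vertices. Set $a_{vu}=1$ if $v$ follows $u$ on a path, and $a_{vu}=0$ otherwise. Then $A$ is nilpotent, and the $(B',X')$ submatrix of the adjugate $(\mathrm{Id}-A)^{-1}=\sum_iA^i$ is a permutation matrix. So the corresponding minor of the adjugate is a nonzero polynomial over $\mathbb F_2$. The product of these finitely many polynomials and the determinant has a non-root in every large enough field $\mathbb F_{2^r}$.

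(b) Choose $E$ uniformly at random. The probability that some $13$ linearly independent vectors have images vanishing on some $I$ is at most
$$2^m\cdot2^{13m/4}\cdot2^{-13m/3}=2^{-m/12}.$$
The probability that $E$ is not injective is at most $2^{-3m/4}$. ∎

The following lemma is the core of the lower bound. The idea of reading a TD off a certificate also appears in the monotone circuit bounds of Komarath et al. (2022).

**Lemma iv.** *If $G$ has maximum degree at most $\Delta$, then $\mathrm{ex}(P)\ge w_O/(8(\Delta+1))$.*

*Proof. The instance.* Assume $w_O\ge1$. Let $m$ be large and $r=\lfloor m/(4(\Delta+1))\rfloor$. Let $\Sigma$ be the solution space from Lemma iii(a), and take $E$ from Lemma iii(b) with $d=(\Delta+1)r$. For $s\in\Sigma$, let $y_v\in\mathbb F_2^d$ list the values $s_u$ for $u\in N[v]$, padded with zeros. The blocks are filled as follows.

- The block of $v\in O$ holds $E(y_v)$.
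- The block of $v\in U$ holds $y_v$, a *flag* $f_v$, the *shadow* bits $f_v\cdot y_v$, and then zeros.

The clauses state that each block has this form, for a list that satisfies the equation of $v$ if $v\notin X$. They also state that the blocks of adjacent vertices $u,v$ agree on $s_u$ and $s_v$, and that adjacent flags are equal.

A model thus consists of some $s\in\Sigma$ and one free flag value for each component of $G[U]$. The outer blocks determine $s$, and hence all blocks of $O$. So this is an $m$-instance, and its outer assignments that extend to models correspond bijectively to $\Sigma$. Fix a normalized circuit for it. Let $\Sigma_g$ be the set of solutions whose trace contains the node $g$.

*Holders.* There are two kinds of *holders* $h$, each with a set of variables $W_h$ and a scope.

- Each $v\in O$ is a holder. Its set $W_h$ is its block, and its scope is $N[v]\cap O$.
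- Each component $C$ of $G[U]$ is a holder. Its set $W_h$ consists of one of its flags, and its scope is $N(C)$.

Every vertex and every edge of the torso lies in a scope. A set $I$ of variables *sees* $h$ if it contains at least a third of $W_h$.

*Claim.* Let $I$ see $h$, and let $u$ be in the scope of $h$. Suppose that $I$ is a union of variable sets of leaves that are common to the traces of $s$ and $s'$. Then $s_u-s'_u$ lies in an $\mathbb F_2$-subspace of dimension at most $12$ that depends only on $h$, $I$ and $u$.

First let $h=v\in O$. All models for a given solution agree on the block of $v$. By Lemma i(b), each leaf therefore fixes the values of its variables in that block. So the two codewords agree on $I\cap W_h$, and Lemma iii(b) applies.

Now let $h=C$, and let $g$ be the common leaf that contains the chosen flag. Consider a shadow variable of $C$. If the bit it shadows is $0$, it is false in all models for the solution. If that bit is $1$, it equals the flag, which takes both values, and so it lies in the same leaf as the flag by Lemma i(b). Hence the bit is $1$ iff the shadow variable belongs to $\mathit{Vars}(g)$ and is true in some model of $g$. Thus $g$ determines $y_v$ for all $v\in C$, and $s_u=s'_u$. This proves the claim.

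*Pinning.* A node $g$ *pins* $u\in O$ if $s_u$ takes at most $2^{24}$ values on $\Sigma_g$. Let $\mathit{Pin}(g)$ be the set of these vertices. There are two sufficient conditions.

(P1) $g$ is terminal, and $\mathit{Vars}(g)$ sees a holder whose scope contains $u$.

(P2) $\mathit{Vars}(g)$ sees such a holder, and the complement of $\mathit{Vars}(g)$ sees such a holder.

Condition (P1) suffices by the claim. For (P2), let $s,s'\in\Sigma_g$. By Lemma i(c), there is $s''$ whose trace follows that of $s$ below $g$ and that of $s'$ elsewhere. Applying the claim to $s,s''$ and to $s'',s'$ places $s_u-s'_u$ in a fixed subspace of dimension at most $24$.

*A TD from a trace.* Fix a trace. For each holder $h$, choose an *anchor* $a_h$: a node of the trace whose variables see $h$, while those of its children in the trace do not. If $a_h$ is a leaf, it pins the scope of $h$ by (P1). Otherwise, it is an and-node with two children, each containing less than a third of $W_h$. Then it pins the scope by (P2).

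For $u\in O$, let $T_u$ be the smallest subtree of the trace that contains the anchors of all holders whose scope contains $u$. The bags $\chi(g)=\{u:g\in T_u\}$ form a TD of the torso.

Let $g$ be a node of $T_u$ other than its highest node. Then one of these anchors, $a_h$, lies at or below $g$, and another, $a_{h'}$, does not. So $\mathit{Vars}(g)$ sees $h$. If $a_{h'}$ is a proper ancestor of $g$, then $\mathit{Vars}(g)$ does not see $h'$, so its complement does. Otherwise, $\mathit{Vars}(a_{h'})$ is disjoint from $\mathit{Vars}(g)$, and again the complement sees $h'$. By (P2), $g$ pins $u$.

The highest node of $T_u$ is either one of these anchors or has two children, both in $T_u$. Consequently, $\chi(g)\subseteq\mathit{Pin}(g)$ if $g$ is a leaf. For other nodes, $\chi(g)\subseteq\mathit{Pin}(g)\cup\mathit{Pin}(g')$, where $g'$ is any fixed child of $g$ in the trace. Some bag has flow at least $w_O$. So every trace contains a node $g$ with $\rho(\mathit{Pin}(g))\ge w_O/2$.

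*Counting.* For such a node, the solutions in $\Sigma_g$ have at most $2^{24|V|}$ restrictions to $\mathit{Pin}(g)$. By Lemma iii(a), each restriction belongs to at most $2^{r(|X|-w_O/2)}$ solutions. The sets $\Sigma_g$ of these nodes cover all $2^{r|X|}$ solutions. So the circuit has at least $2^{rw_O/2-24|V|}$ nodes. Letting $m$ grow gives the bound. ∎

The last two lemmas handle vertices of large degree.

**Lemma v.** $\mathrm{ex}(P)\ge\lambda$.

*Proof.* Assume $\lambda\ge1$. Choose a component $C$ and $\lambda$ disjoint $X$–$N(C)$ paths that avoid $C$. All blocks on path $i$ hold the same string $s_i\in\{0,1\}^m$. All blocks of $C$ hold the same string $y$. All other blocks are zero.

For large $m$, fix distinct strings $y_0$ and $y_{ij}$ of even weight, for $1\le i\le\lambda$ and $1\le j\le m$. Require $y\ne y_0$. On an edge from the end of path $i$ to $C$, require $y\ne y_{ij}$ whenever bit $j$ of $s_i$ is $1$. This is an $m$-instance.

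Fix a block $B$ of $C$. For each choice of the $s_i$, the possible values of $B$ form a set $R$ whose complement is nonempty and consists of strings of even weight. Such a set is not a product over a nontrivial partition of $B$, since the complement of such a product would contain two strings at Hamming distance one.

By Lemma i(b), $B$ therefore lies within one leaf of the trace, and the models of that leaf project onto $R$. The $2^{\lambda m}$ choices give different sets $R$, hence different nodes. ∎

The sparsification in the next proof uses the entropy argument of Khandekar et al. (2007).

**Lemma vi.** *If $U=\emptyset$ and $\mathit{fw}(P)=\tau$, then $\mathrm{ex}(P)=\Omega(\tau/\log^2(\tau+2))$.*

*Proof.* Here $w_O=\tau$, and deleting edges from $G$ cannot increase the exponent. If $\tau\ge1$, then $X\neq\emptyset$, and Lemma iv for the edgeless subgraph gives $\mathrm{ex}(P)\ge1/8$. So we may assume that $\tau$ is large.

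Let $j$ be maximal with $8j+4<\tau$. By Lemma ii, there is a $j$-obstacle $Z$, of size $p=6j+3=\Theta(\tau)$. By Menger's theorem, the two sides of any balanced partition of $Z$ are joined by at least $j+1>p/6$ disjoint paths.

We build a multigraph $M$ on $Z$ in rounds. While some balanced partition is crossed by at most $p/120$ edges of $M$, take at least $p/6$ disjoint paths between its sides. Add the matching formed by their endpoints to $M$.

To bound the number $R$ of rounds, give each vertex of $Z$ one unit of mass of its own color. In each round, matched vertices average their color distributions. The sum of the entropies of these distributions starts at zero and never exceeds $p\log p$. By concavity, averaging never decreases it.

Consider the partition chosen in some round. Each earlier edge across it has moved half a unit in each direction. So the total mass on the side opposite to its origin is at most $p/120$. Hence at most $p/12$ vertices hold more than $1/10$ of such mass, and at least $p/12$ new pairs avoid these vertices.

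For each such pair, the gain in entropy is twice the mutual information between a uniformly random endpoint and a color drawn from it. The color's side predicts the endpoint with error at most $1/10$. By Fano's inequality, the mutual information exceeds $1/2$. Each round therefore gains at least $p/12$, and $1\le R\le12\log p$.

Let $G'$ be the spanning subgraph formed by all paths used, together with $p$ disjoint $X$–$Z$ paths. Its maximum degree is at most $2R+2$. Any TD of $G'$ has a bag $S$ that separates a balanced partition of $Z$ in $G'$. More than $p/120$ edges of $M$ cross this partition, and their paths meet $S$.

Let $Y$ be a minimum $X$–$S$ cut in $G'$. Call $z\in Z$ *bad* if its path from $X$ meets $Y$. There are at most $|Y|$ bad vertices. A path that meets $S$ either meets $Y$ or has bad endpoints, since otherwise we could reach $S$ from $X$ without meeting $Y$. So in each round, at most $2|Y|$ paths meet $S$. It follows that $|Y|>p/(240R)$.

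Thus $(G',X,V\setminus X)$ has flow width greater than $p/(240R)$. Lemma iv gives
$$\mathrm{ex}(P)\ge\frac{p}{240R\cdot8(2R+3)}=\Omega\!\left(\frac{\tau}{\log^2(\tau+2)}\right).\qquad∎$$
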